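# Slow Convergence of the Projected Broyden Method under Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A known quasi-Newton method for constrained generalized equations computes a trial point, projects it onto the feasible set, and applies Broyden's update along the trial step. We ask what this choice of step costs. Consider a square system with Lipschitz derivative and nonsingular Jacobian at a solution that lies in a proper affine subspace of dimension $m\ge1$. If the update is made along the projected step, the method is locally $2m$-step quadratically convergent. With the trial step, we prove that this property fails for every such problem, including linear ones. There are initial data, arbitrarily close to the solution and its Jacobian, for which the quotients of successive errors are asymptotic to $ck^{-2}$ if $m\ge2$, and to $ck^{-1/2-1/(2j)}$ if $m\ge2j+1\ge3$. Locally the quotients are always square summable. Hence $1/2$ is the best exponent valid in all dimensions, even for a linear system with one linear constraint. The slow runs start from specially chosen data, but on linear systems finite termination fails for almost all nearby initial data.

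## 1 Introduction

The subject of this paper is the speed of quasi-Newton methods for the *constrained generalized equation*

$$x\in C,\qquad 0\in f(x)+F(x),\tag{1}$$

where $f$ is smooth, $F$ is a multifunction with closed graph and $C$ is closed and convex. The problem without the constraint goes back to Robinson [15], and Aragón Artacho et al. [2] proved local superlinear convergence of Broyden's method [3] for it. De Oliveira, Ferreira and Silva [6] handled the constraint by following each Newton step with a feasible inexact projection.

Andreani, Carvalho, Secchin and Silva [1] introduced the quasi-Newton version. It computes a trial point $y_k$ from

$$0\in f(x_k)+B_k(y_k-x_k)+F(y_k),$$

projects $y_k$ onto $C$ to obtain $x_{k+1}$, and sets

$$B_{k+1}=B_k+\frac{\big(f(x_k+s_k)-f(x_k)-B_ks_k\big)s_k^T}{\|s_k\|^2}\tag{2}$$

with the *trial step* $s_k=y_k-x_k$. They studied its linear and superlinear convergence. The same update appears in the later method of da Silva Junior, Ferreira and Silva [5].

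For unconstrained equations in $\mathbb R^n$, much more than superlinear convergence is known. Gay [7] proved that Broyden's method solves a linear system in at most $2n$ steps and is $2n$-step quadratically convergent on smooth systems; see also O'Leary [14]. The error therefore decays doubly exponentially. The argument of Broyden, Dennis and Moré [4], made quantitative by Lin, Ye and Zhang [9], gives only a bound of the form $(c/\sqrt k)^k$.

Which of these two rates describes the projected method? We study the most favorable case,

$$f(x)=0,\qquad x\in C,\tag{3}$$

where $C\subset\mathbb R^n$ is an affine subspace of dimension $m$, $1\le m<n$, and $f'$ is Lipschitz continuous and nonsingular near the solution $x_*$. The projection is then exact and affine, so one might expect Gay's theorem to survive. It does survive if (2) is applied with the *projected step* $s_k=x_{k+1}-x_k$ (Theorem 3.3).

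Our main result, Theorem 5.1, shows that with the trial step it fails on **every** such problem. Put

$$r_k:=\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}.$$

Arbitrarily close to $(x_*,f'(x_*))$ we find initial data $(x_0,B_0)$ producing each of the following behaviors, with $c>0$ and $0<\gamma<1$.

| Dimension of $C$ | Error quotients |
|---|---|
| $m\ge1$ | $r_k\sim c\,\gamma^k$ |
| $m\ge2$ | $r_k\sim c\,k^{-2}$ |
| $m\ge2j+1$, $j\ge1$ | $r_k\sim c\,k^{-1/2-1/(2j)}$ |

Thus the exponent in the bound $(c/\sqrt k)^k$ cannot be improved uniformly in the dimension, even as $k\to\infty$ along a single run on a linear system. The rate $k^{-2}$ also occurs for a single bound constraint in $\mathbb R^3$.

We know of no earlier lower bound for the method of [1]. Slow runs of other quasi-Newton methods have been obtained by building a nonlinear function around a chosen sequence, as in the work of Yuan [16] and of Liu, Li and Wen [10] on Q-orders. Here $f$ and $C$ are given, and only the finitely many entries of $(x_0,B_0)$ are free. We instead read the iteration backwards, which turns it into a smooth map with a manifold of fixed points. We then construct a fixed point at which an oscillating mode is neutral to high order.

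Section 2 contains the notation and the tools. Section 3 states the two methods and proves the upper bounds. Section 4 develops the backward iteration, Section 5 constructs the slow runs, and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_C$ for the projection onto $C$. The notation $a_k\sim b_k$ means $a_k/b_k\to1$. If $C$ is affine, then $L:=C-x_*$ and $P$ is the orthogonal projector onto $L$. The following assumption holds throughout.

**(A)** The function $f$ maps a neighborhood of $x_*\in C$ in $\mathbb R^n$ into $\mathbb R^n$, its derivative is Lipschitz continuous there, $f(x_*)=0$, and $J:=f'(x_*)$ is nonsingular.

**Remark 2.1.** *The methods below commute with rigid motions of the variables. Their iterates do not change if $f$ and all $B_k$ are multiplied on the left by $J^{-1}$. In the proofs we therefore take $x_*=0$ and $f(x)=x+\varphi(x)$, where $\varphi(0)=0$ and $\|\varphi'(x)\|\le\Lambda\|x\|$ near $0$. We put $E_k:=B_k-I$.*

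Besides the Schauder–Tychonoff fixed point theorem, we use two known results.

**Theorem 2.2** (Gay [7]). *Broyden's method with unit steps solves a nonsingular linear system in $\mathbb R^m$ in at most $2m$ steps, provided that its matrices remain nonsingular.*

**Theorem 2.3** (Center manifold theorem [12, Theorem 2.1]). *Let $\Theta$ be a smooth map of a finite-dimensional space, not necessarily invertible, with a fixed point $z_*$ at which its derivative has spectral radius one. For each finite $r$ there are a neighborhood $U$ of $z_*$ and a $C^r$ submanifold $\mathcal M\subset U$ through $z_*$ with the following properties.*

*(i) At $z_*$, it is tangent to the generalized eigenspace of the eigenvalues of modulus one.*

*(ii) If $z\in\mathcal M$ and $\Theta(z)\in U$, then $\Theta(z)\in\mathcal M$.*

*(iii) It attracts every orbit that remains in $U$. In particular, it contains all fixed points close to $z_*$.*

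The next lemma produces orbits with polynomial decay. It is in the spirit of McGehee's work on degenerate fixed points [13] and of the theory of manifolds of equilibria [8]. We prove the version that we need.

**Lemma 2.4.** *Let $l\in\{1,2\}$, let $j\ge1$ be an integer, and let $\Phi:(A,\chi)\mapsto(A^-,\chi^-)$ be continuous near $(0,\chi_*)\in\mathbb R\times\mathbb R^D$. Suppose that $a=A^l$ and $a^-=(A^-)^l$ satisfy*

$$a^-=a\,(1+h(\chi))+O(a^2),\qquad \chi^-=\chi+aV(\chi)+O(a^2),\tag{4}$$

*uniformly in $\chi$, where $h$ and $V$ are Lipschitz continuous. Suppose also that a smooth curve $\Gamma$ with $\Gamma(0)=\chi_*$ satisfies*

$$\Gamma'(\sigma)=V(\Gamma(\sigma))+O(\sigma^j),\qquad h(\Gamma(\sigma))=(j+1)\kappa\sigma^j+O(\sigma^{j+1})\tag{5}$$

*for some $\kappa>0$. Then there is a sequence $(A_k,\chi_k)\to(0,\chi_*)$ such that*

$$(A_k,\chi_k)=\Phi(A_{k+1},\chi_{k+1}),\qquad A_k^l\sim\kappa\,(j\kappa k)^{-1-1/j}.$$

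*Proof.* Adjoin a variable $\sigma>0$ with $\sigma^-=\sigma+a$, and consider the conditions

$$\tfrac12\kappa\sigma^{j+1}\le a\le2\kappa\sigma^{j+1},\qquad\|\chi-\Gamma(\sigma)\|\le\sigma^{j+1/2}.\tag{6}$$

We claim that they are preserved while $\sigma\le\bar\sigma$, if $\bar\sigma$ is small. Indeed, (4)–(6) give

$$\|\chi^--\Gamma(\sigma^-)\|\le\sigma^{j+1/2}+O(a\sigma^j)\le\sigma^{j+1/2}+a\sigma^{j-1/2}\le(\sigma^-)^{j+1/2}.$$

They also give $h(\chi)=(j+1)\kappa\sigma^j+O(\sigma^{j+1/2})$, and hence

$$a^--a=\kappa\big(1+O(\sqrt\sigma)\big)\big((\sigma^-)^{j+1}-\sigma^{j+1}\big).\tag{7}$$

This proves the claim. We may also assume that $\sigma^-\le2\sigma$.

For each large integer $i$, start at a point satisfying (6) with $\sigma=1/i$, and iterate until $\sigma$ first exceeds $\bar\sigma/2$. Number the points of this finite orbit in reverse order, beginning with $0$. The lengths of these orbits tend to infinity. The point numbered $k$ lies in the compact set defined by (6) and $2^{-k-1}\bar\sigma\le\sigma\le\bar\sigma$. A diagonal subsequence therefore yields an infinite sequence satisfying (6), the required recurrence, and $\sigma_k=\sigma_{k+1}+a_{k+1}$.

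By (6), $\sigma_k\to0$. Summing (7) gives $a_k\sim\kappa\sigma_k^{j+1}$. Thus $\sigma_{k+1}^{-j}-\sigma_k^{-j}\to j\kappa$, so $\sigma_k\sim(j\kappa k)^{-1/j}$, and the result follows. $\square$

## 3 The projected Broyden methods and their local convergence analysis

The two methods for (3) differ only in the last step.

---

**Algorithm 1:** Projected Broyden method, variants TRIAL and PROJ

**Step 0.** Choose $x_0\in C$ and $B_0$. Set $k\leftarrow0$.

**Step 1.** If $f(x_k)=0$, stop. Otherwise solve $B_k(y_k-x_k)=-f(x_k)$.

**Step 2.** Set $x_{k+1}=P_C(y_k)$.

**Step 3.** Compute $B_{k+1}$ from (2), with $s_k=y_k-x_k$ in variant TRIAL and $s_k=x_{k+1}-x_k$ in variant PROJ. Increase $k$ and return to Step 1.

---

**Remark 3.1.** *TRIAL is Algorithm 1 of [1] with $F\equiv\{0\}$, Broyden's update and exact projections. That paper accepts as a projection any $z\in C$ with $\langle y_k-z,u-z\rangle\le\theta_k\|y_k-x_k\|^2$ for all $u\in C$. When $C$ is affine, this forces $y_k-z\perp L$. Hence our results for affine $C$ apply for every choice of the tolerances $\theta_k$.*

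The first part of the next proposition is the classical argument of [4].

**Proposition 3.2.** *Let $C$ be closed and convex, let $\|J^{-1}B_0-I\|\le1/8$, and let $x_0\in C$ be close enough to $x_*$. Then TRIAL is well defined, $\|J^{-1}B_k-I\|\le1/4$, $r_k\le1/2$ and $\sum_kr_k^2<\infty$. Consequently, for some $c$,*

$$\|x_k-x_*\|\le(c/\sqrt k)^k\,\|x_0-x_*\|,\qquad k\ge1.\tag{8}$$

*If $C$ is a line, then $r_k=O(2^{-k})$.*

*Proof.* Assume $\Lambda\|x_0\|\le1/16$, and put $\Pi_k=s_ks_k^T/\|s_k\|^2$. Steps 1 and 3 read

$$y_k=-E_ks_k-\varphi(x_k),\qquad E_{k+1}=E_k(I-\Pi_k)+\frac{(\varphi(y_k)-\varphi(x_k))s_k^T}{\|s_k\|^2}.\tag{9}$$

If $\|E_k\|\le1/4$ and $\|x_k\|\le\|x_0\|$, the first identity gives $\|x_{k+1}\|\le\|y_k\|\le\|x_k\|/2$. The second then gives $\|E_{k+1}\|\le\|E_k\|+\Lambda\|x_k\|$. By induction, $\|E_k\|\le1/8+2\Lambda\|x_0\|\le1/4$ for all $k$. Moreover,

$$\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\|E_k\Pi_k\|_F^2+\Lambda^2\|x_k\|^2,\qquad r_k\le\tfrac32\|E_k\Pi_k\|_F+\Lambda\|x_k\|.$$

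Hence $\sum r_k^2<\infty$, and (8) follows from the arithmetic–geometric mean inequality.

Now let $C$ be spanned by a unit vector $e$. Write $x_k=t_ke$ and $G_k=I-B_k^{-1}$, so that $\|G_k\|\le1/3$. We have $y_k=t_kG_ke+O(t_k^2)$ and $G_{k+1}s_k=O(t_k^2)$. Therefore $G_{k+1}e=G_{k+1}G_ke+O(2^{-k})$. It follows that $\|G_ke\|$, and hence $r_k$, is $O(2^{-k})$. $\square$

Updating along the step actually taken is not a new idea; see, for instance, [11]. On an affine set it gives exactly the classical method.

**Theorem 3.3.** *Let $C$ be affine of dimension $m\ge1$, let $\|J^{-1}B_0-I\|\le1/10$, and let $x_0\in C$ be close enough to $x_*$. Then PROJ is well defined. It either stops at $x_*$ or converges to $x_*$ with*

$$\|x_{k+2m}-x_*\|\le c\,\|x_k-x_*\|^2\quad\text{for all }k.$$

*If $f$ is affine, it stops after at most $2m$ steps.*

*Proof.* Put $\tilde f=PB_0^{-1}f|_L$ and $\tilde B_k=PB_0^{-1}B_k|_L$. Since all $s_k$ lie in $L$, the matrix $B_0^{-1}B_k$ is the identity on $L^\perp$. Thus $B_k$ is nonsingular exactly when $\tilde B_k$ is. Applying $PB_0^{-1}$ to Step 1 gives $\tilde B_ks_k=-\tilde f(x_k)$. Applying it to (2) gives Broyden's update for $\tilde f$. So PROJ is the unconstrained Broyden method for $\tilde f$ on $L$, with $\tilde B_0=I$.

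We have $\|\tilde f'(0)-I\|\le1/9$, and hence $\|\tilde f'(0)^{-1}-I\|\le1/8$. Proposition 3.2 therefore applies to this unconstrained problem, and Theorem 2.2 settles the affine case.

For the general case we follow Gay's comparison argument. Normalize $\tilde f$ as in Remark 2.1 and drop the tildes. Fix $k$ and put $\epsilon=\|x_k\|$. Let $(\hat x_i,\hat B_i)_{i\ge k}$ be the run for the identity map that starts at $(x_k,B_k)$. Then $\|\hat x_{i+1}\|\le\|\hat x_i\|/3$ and $\|\hat s_i\|\ge\frac23\|\hat x_i\|$. Set

$$D_i=\|x_i-\hat x_i\|+\|B_i-\hat B_i\|\,\|\hat x_i\|.$$

While neither run has stopped, Step 1 and (9) give

$$\|s_i-\hat s_i\|=O(D_i+\epsilon^2),\qquad\|B_{i+1}-\hat B_{i+1}\|\le\|B_i-\hat B_i\|+O\Big(\frac{\|s_i-\hat s_i\|}{\|\hat x_i\|}+\epsilon\Big).$$

Thus $D_{i+1}=O(D_i+\epsilon^2)$, and $D_k=0$. By Theorem 2.2, $\hat x_i=0$ for some $i\le k+2m$. Hence $\|x_{k+2m}\|\le\|x_i\|=O(\epsilon^2)$. $\square$

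## 4 The backward approach

From now on we consider TRIAL, with $C=L$ a proper nonzero subspace. Fix a unit vector $e_0\in L$ and put $N=e_0^\perp$.

### 4.1 Model orbits

When $f(x)=x$, the iteration is homogeneous. Writing $s_k=-c_kd_k$, $y_k=c_kg_k$ and $T_k=E_k|_N$ removes the scale $c_k$ and leads to the following notion.

**Definition 4.1.** *Let $p_{k-1}\in N$, let $T_k:N\to\mathbb R^n$ be linear, and let $g_k\in\mathbb R^n$, for $k\ge0$. Put*

$$d_k=e_0+p_k,\qquad q_k=\langle e_0,g_k\rangle,\qquad u_k=\frac{d_k+g_k}{1+q_k}.$$

*These sequences form a* model orbit with limit $T_*$ *if*

$$T_k=T_{k+1}+\frac{g_kp_k^T}{\|d_k\|^2},\qquad T_k(p_k-p_{k-1})=g_k,\qquad u_k\in L,\qquad Pg_k=q_ku_{k+1},\tag{10}$$

*and, in addition,*

*(i) $(p_k,T_k,g_k)\to(0,T_*,0)$ and $\liminf|q_k|^{1/k}>0$;*

*(ii) $T_*$, followed by the orthogonal projection onto $N$, is invertible.*

A model orbit yields a run for every nonlinear $f$.

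**Proposition 4.2.** *Suppose that a model orbit has limit $T_*$, with $\|T_*\|<1$, and numbers $\bar q_k$. For every $\epsilon>0$ there is an infinite run of TRIAL with nonsingular matrices such that*

$$\|x_0\|<\epsilon,\qquad\|E_0\|<\|T_*\|+\epsilon,\qquad r_k\sim|\bar q_{k+k_0}|\quad\text{for some }k_0.$$

*Proof.* We first define one backward step. Let $(p,T,u)$ be close to $(0,T_*,e_0)$, with $u\in e_0+(L\cap N)$, and let $\beta,\varepsilon\in\mathbb R^n$ be small. Put $d=e_0+p$. For unknowns $(\Delta,q)\in N\times\mathbb R$, set

$$g=qu-(I-P)p,\qquad T^-=T+\frac{(g+\beta)p^T}{\|d\|^2},$$

and consider the equation $T^-\Delta=g+\varepsilon$. At the base point, its linearization in the unknowns is $(\Delta,q)\mapsto T_*\Delta-qe_0$, which is invertible by (ii). So it has a locally unique solution, depending smoothly on the data. Define

$$\Psi(p,T,u;\beta,\varepsilon)=\Big(p-\Delta,\ T^-,\ \frac{d+g}{1+q},\ g\Big).$$

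Let $K\ge1$ be a Lipschitz constant of $\Psi$ near the base point.

Write $z_k=(p_{k-1},T_k,u_k,g_k)$, and let $\Psi$ ignore the last entry of such a vector. Denote the model orbit by $\bar z_k$. By (10), $\bar z_k=\Psi(\bar z_{k+1};0,0)$ for large $k$.

Choose $\omega\ge2K$ with $\omega^k|\bar q_k|\to\infty$. Discard finitely many terms, so that the whole orbit is close to its limit and $0<|\bar q_k|\le1/(4\omega)$. Then choose $\zeta>0$ with $\zeta\omega^{-k}\le|\bar q_k|/2$ for all $k$. The set

$$\mathcal K=\{(z_k)_{k\ge0}:\ \|z_k-\bar z_k\|\le\zeta\omega^{-k}\text{ for all }k\}$$

is convex, and it is compact in the product topology.

Fix a small $c_0>0$. For a sequence in $\mathcal K$, define

$$c_{k+1}=\frac{c_kq_k}{1+q_{k+1}},\qquad x_k=c_k(d_k+g_k),\qquad y_k=c_kg_k,$$

$$\alpha_k=\frac{\varphi(x_k)}{c_k},\qquad\beta_k=\frac{\varphi(y_k)}{c_k},\qquad\varepsilon_k=\alpha_k-\alpha_{k-1}+\beta_{k-1},$$

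with $\alpha_{-1}=\beta_{-1}=0$. We have $0<|c_k|\le c_0\omega^{-k}$, so $\beta_k$ and $\varepsilon_k$ are $O(c_0\omega^{-k})$. If $c_0$ is small enough, then

$$\|\Psi(z_{k+1};\beta_k,\varepsilon_k)-\bar z_k\|\le K\zeta\omega^{-k-1}+O(c_0\omega^{-k})\le\zeta\omega^{-k}.$$

Thus $(z_k)\mapsto(\Psi(z_{k+1};\beta_k,\varepsilon_k))$ maps $\mathcal K$ into itself. Each component depends continuously on finitely many $z_i$. By the Schauder–Tychonoff theorem, the map has a fixed point.

We check that this fixed point is a run. Define $B_k=I+E_k$ by $E_k|_N=T_k$ and $E_kd_k=g_k+\alpha_k$. Since $s_k=y_k-x_k=-c_kd_k$, we get $B_ks_k=-f(x_k)$. Also $x_k\in L$ and $Py_k=c_kq_ku_{k+1}=x_{k+1}$. The update (2) amounts to

$$E_{k+1}=E_k-\frac{(g_k+\beta_k)d_k^T}{\|d_k\|^2}.$$

The two sides agree on $N$ by the definition of $T^-$. They agree at $d_k$ because

$$E_{k+1}d_k=g_{k+1}+\alpha_{k+1}-T_{k+1}(p_{k+1}-p_k)=\alpha_{k+1}-\varepsilon_{k+1}=\alpha_k-\beta_k.$$

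By discarding enough terms and taking $c_0$ small, we make every $E_k$ as close as desired to the matrix that equals $T_*$ on $N$ and annihilates $e_0$. In particular, all $B_k$ are nonsingular and $f(x_k)\ne0$. Finally,

$$r_k=|q_k|\,\frac{\|u_{k+1}\|}{\|d_k+g_k\|}\sim|\bar q_k|.\qquad\square$$

### 4.2 The backward map for a hyperplane

Let $L=\nu^\perp$, with $\|\nu\|=1$. Consider linear maps $Z:\mathbb R^n\to L$ for which $S:=Z|_N$ is invertible. Let $d=d(Z)\in e_0+N$ span the kernel of $Z$, and put $q=q(Z):=-\langle\nu,d\rangle$. For $u\in e_0+(L\cap N)$, define

$$\Theta(Z,u)=(Z^-,u^-):=\Big(Z+\frac{q\,u\,d^T}{\|d\|^2},\ \frac{Pd+qu}{1+q}\Big).\tag{11}$$

A superscript minus will always refer to the image under $\Theta$. Since $Z^-d=qu$ and $Z^-d^-=0$,

$$d-d^-=q\,(S^-)^{-1}u,\qquad q^-=q+\langle\nu,d-d^-\rangle,\qquad u^--Pd=\frac{q\,(u-Pd)}{1+q}.\tag{12}$$

Fix such a map $Z_*$ with $Z_*e_0=0$. Suppose that

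$$(Z_k,u_k)=\Theta(Z_{k+1},u_{k+1}),\qquad(Z_k,u_k)\to(Z_*,e_0).\tag{13}$$

Let $W\xi=\xi+\langle e_0,\xi\rangle\nu$ for $\xi\in L$, and put

$$d_k=d(Z_{k+1}),\qquad q_k=q(Z_{k+1}),\qquad g_k=q_k(u_{k+1}+\nu),\qquad T_k=WZ_k|_N.\tag{14}$$

Then (11) and (12) give (10). The map $W$, followed by the projection onto $N$, is an isometry from $L$ onto $N$. Therefore (14) is a model orbit whenever $\liminf|q_k|^{1/k}>0$, and $\|T_*\|\le\sqrt2\,\|Z_*\|$.

We use $q$ and $\chi=(Pd,S)$ as coordinates for $Z$, and identify $\chi$ with a point of the hypersurface $\Sigma=\{q=0\}$. Each pair $(Z,d)$ with $Z\in\Sigma$ is fixed by $\Theta$. For $Z\in\Sigma$, put

$$v=S^{-1}d\in N,\qquad\mu=1+\langle\nu,v\rangle.$$

By (12), in the coordinates $(q,\chi,u-Pd)$ the linear part of $\Theta$ at $(Z_*,e_0)$ has the form

$$(q,\chi,y)\mapsto\big(\mu q,\ \chi+O(q),\ O(q)\big).$$

Assume that $\mu(Z_*)=\pm1$. The eigenvalues are then $\mu$, $1$ and $0$, and the last belongs to the $u$-directions. Theorem 2.3 gives a locally invariant graph of any prescribed finite smoothness. It contains the fixed points, so it has the form

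$$u=Pd+qH(\chi)+O(q^2).\tag{15}$$

On this graph, $q^-=\mu(\chi)q+O(q^2)$ and $\chi^-=\chi+O(q)$.

When $\mu=-1$, the sign of $q$ alternates and $\chi$ drifts only at second order. The next lemma computes this drift. Differentiating $Zd=0$ shows that a matrix $\dot Z$ is tangent to $\Sigma$ at $Z$ exactly when

$$\langle\nu,S^{-1}\dot Zd\rangle=0.\tag{16}$$

**Lemma 4.3.** *Suppose that $\mu(Z_*)=-1$. On the graph (15) there are coordinates $(A,\chi)$, with $A=q+O(q^2)$ and $\chi$ unchanged on $\Sigma$, in which (4) holds with $l=2$, $h=\mu^2-1$ and $V=V_0+O(|\mu+1|)$. Here*

$$V_0=\frac{d\,v^T-(Pv)\,d^T+\lambda\,d\,d^T}{2\|d\|^2},\tag{17}$$

*where $\lambda$ is the unique scalar that makes $V_0$ tangent to $\Sigma$.*

*Proof.* Near $Z_*$ we have $\langle\nu,v\rangle\ne0$, so (16) determines $\lambda$ as a smooth function.

Replacing $\chi$ by $\chi+q^i\psi(\chi)$ adds $(\mu^i-1)\psi$ to the coefficient of $q^i$ in $\chi^--\chi$. Replacing $q$ by $q+q^2\psi(\chi)$ adds $(\mu^2-\mu)\psi$ to the coefficient of $q^2$ in $q^-$. Neither substitution changes terms of lower order. The factors $\mu-1$, $\mu^2-\mu$ and $\mu^3-1$ do not vanish. We can thus remove, in this order, the linear term of $\chi^--\chi$, the quadratic term of $q^-$, and the cubic term of $\chi^--\chi$. The result is

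$$A^-=\mu(\chi)A+O(A^3),\qquad\chi^-=\chi+A^2V(\chi)+O(A^4).$$

Only finitely many derivatives are lost, so we may take $V$ continuously differentiable. This proves (4).

Fix $\chi$ with $\mu(\chi)=-1$, and let $d,v$ be its associated vectors. Let $(Z_0,u_0)$ be the point with coordinates $(A,\chi)$. In this proof only, subscripts $1$ and $2$ denote its first two images under $\Theta$. The normal form gives

$$Z_2-Z_0=2A^2V(\chi)+O(A^3),\tag{18}$$

where $V(\chi)$ is regarded as a matrix tangent to $\Sigma$. On the other hand, put $q_i=q(Z_i)$, $d_i=d(Z_i)$ and $R_i=u_id_i^T/\|d_i\|^2$. Then (11) gives

$$Z_2-Z_0=(q_0+q_1)R_1+q_0(R_0-R_1),\qquad q_0+q_1=O(A^2).$$

By (12) and (15), $d_0-d_1=Av+O(A^2)$ and $u_1=Pd_0+O(A^2)$. Hence $u_1-Pd_1=A\,Pv+O(A^2)$. Comparison with (15) at $(Z_1,u_1)$ shows that $H(\chi)=-Pv$. Using (15) at $(Z_0,u_0)$, we obtain $u_0-u_1=-A\,Pv+O(A^2)$. Therefore

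$$Z_2-Z_0=\frac{A^2}{\|d\|^2}\big(d\,v^T-(Pv)\,d^T+\lambda_A\,d\,d^T\big)+O(A^3)$$

with a bounded scalar $\lambda_A$. Letting $A\to0$ and using (18), we find that $V(\chi)$ has the form (17). Since it is tangent to $\Sigma$, it equals $V_0(\chi)$.

Finally, multiplying $Z$ by a scalar divides $\mu-1$ by that scalar. So $\mu$ has nonzero gradient on $\Sigma$ at $Z_*$. The Lipschitz field $V-V_0$ vanishes on $\{\mu=-1\}$, and is therefore $O(|\mu+1|)$. $\square$

## 5 Slow convergence of the trial-step method

We can now prove the main result.

**Theorem 5.1.** *Assume (A), let $C$ be affine of dimension $m$ with $1\le m<n$, and let $\delta>0$. In each of the following cases there are $x_0\in C$ and $B_0$, with $\|x_0-x_*\|<\delta$ and $\|B_0-J\|<\delta$, for which TRIAL is well defined, never stops, and has the stated behavior for some $c>0$:*

*(i) $r_k\sim c\,\gamma^k$ for some $\gamma\in(0,1)$;*

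*(ii) $r_k\sim c\,k^{-2}$, if $m\ge2$;*

*(iii) $r_k\sim c\,k^{-1/2-1/(2j)}$, if $j\ge1$ is an integer and $m\ge2j+1$.*

*Statements (i) and (ii) also hold, with $m=n-1$, when $C$ is a closed half-space with $x_*$ on its boundary.*

*Proof.* By Proposition 4.2, it suffices to construct model orbits with the stated asymptotics for $|q_k|$ and with $\|T_*\|=O(\eta)$, where $\eta>0$ is arbitrarily small.

It is enough to do so for a hyperplane of dimension $1$, $2$ or $2j+1$, respectively. In general, apply the construction in the span of a subspace of $L$ of that dimension and one unit vector $\nu\perp L$. Extend each $T_k$ by $\eta I$ on the orthogonal complement of this span. All requirements of Definition 4.1 are preserved.

**Case (i).** Let $0<\eta\le1/4$ and $S_0=q_{-1}=\eta$, and define the scalars

$$q_k=\frac{S_k}{1+S_k}\,q_{k-1},\qquad S_{k+1}=S_k+\frac{q_k^2}{1+q_k^2}.$$

By induction, $0<q_k\le q_{k-1}/2$ and $\eta\le S_k\le2\eta$. Thus $S_k$ converges geometrically to some $S_*$, and $q_k\sim c\gamma^k$ with $\gamma=S_*/(1+S_*)$. Direct substitution in (10) shows that

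$$p_k=-q_k\nu,\qquad g_k=q_k(e_0+\nu),\qquad T_k\nu=S_k(e_0+\nu)$$

is a model orbit.

**Case (ii).** In an orthonormal basis $e_0,e_1,\nu$, take

$$Z_*=\eta\begin{pmatrix}0&1&0\\0&0&-1\end{pmatrix},\qquad S_*=\eta\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

Write $Pd=e_0+\xi e_1$ and $\chi=(\xi,S)$. At $(\xi,S_*)$ we have $v=(e_1-\xi\nu)/\eta$ and $\mu=1-\xi/\eta$. In particular, $\mu(Z_*)=1$.

On the graph (15), the map satisfies (4) with $l=1$, $A=q$ and $h=\mu-1$. By (11) and (12), $V(0,S_*)=(-1/\eta,0)$. Hence the curve $\Gamma(\sigma)=(-\sigma/\eta,S_*)$ satisfies (5) with $j=1$ and $\kappa=1/(2\eta^2)$. Lemma 2.4 gives a sequence (13) with $q_k\sim2\eta^2/k^2$.

**Case (iii).** We construct a curve that follows the drift (17) and along which $\mu+1$ vanishes to order exactly $j$.

Let $0<\eta\le1$. Split $L=L_0\oplus L_1$ orthogonally, with orthonormal bases $e_0,\dots,e_j$ of $L_0$ and $w_0,\dots,w_{j-1}$ of $L_1$. Put

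$$e(t)=\sum_{i=0}^{j}t^ie_i,\qquad w(t)=\sum_{i=0}^{j-1}t^iw_i,\qquad b(t)=w(t)-2\eta\nu=\sum_{i=0}^{j-1}t^ib_i.$$

Define vectors $\pi_i\in L_1$ and $\rho_i\in L_0$ by the polynomial identities

$$\int_0^tw(\tau)\langle e(\tau),e(t)\rangle\,d\tau=\sum_it^i\pi_i,\qquad e(t)-\int_0^te(\tau)\langle b(\tau),b(t)\rangle\,d\tau=\sum_it^i\rho_i.$$

Then $\pi_0=0$ and $\rho_0=e_0$. For $1\le i\le j$,

$$\pi_i\in\tfrac1i\,w_{i-1}+\operatorname{span}\{w_0,\dots,w_{i-2}\},\qquad\rho_i\in e_i+\operatorname{span}\{e_0,\dots,e_{i-1}\}.$$

Thus $\pi_1,\dots,\pi_j$ is a basis of $L_1$, and $\rho_0,\dots,\rho_j$ is a basis of $L_0$. Define $M_0:\mathbb R^n\to L$ by

$$M_0e_i=\pi_i\quad(0\le i\le j),\qquad M_0b_i=\rho_i\quad(0\le i<j),\qquad M_0\nu=-\rho_j.$$

This map annihilates $e_0$, is invertible on $N$, and is bounded uniformly in $\eta$. Now set

$$M(t)=M_0+\int_0^t\big(e(\tau)b(\tau)^T-w(\tau)e(\tau)^T\big)\,d\tau,\qquad Z(t)=\eta M(t),\qquad Z_*=Z(0).$$

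From here on $\eta$ is fixed and $t$ is small. The definitions of $\pi_i$ and $\rho_i$ give

$$M(t)e(t)=O(t^{j+1}),\qquad M(t)\big(b(t)-t^j\nu\big)=e(t)+O(t^{j+1}).\tag{19}$$

The map $M(t)$ sends $L_0$ into $L_1$. It sends $L_0\cap N$ onto $L_1$, and $L_1\oplus\mathbb R\nu$ onto $L_0$. Hence its kernel lies in $L_0$, so $Z(t)\in\Sigma$. The associated vectors satisfy $d\in L_0$ and $v\in L_1\oplus\mathbb R\nu$. By (19),

$$d=e(t)+O(t^{j+1}),\qquad v=\frac{b(t)-t^j\nu}{\eta}+O(t^{j+1}),\qquad\mu=-1-\frac{t^j}{\eta}+O(t^{j+1}).\tag{20}$$

In particular, $\mu(Z_*)=-1$ and Lemma 4.3 applies.

The vector $\big(d\,v^T-(Pv)\,d^T\big)d=-\|d\|^2Pv$ lies in $L_1$, and $S^{-1}L_1\subset L_0$. By (16), the scalar $\lambda$ in (17) is zero along the curve. Since $Pb=w$, (20) yields

$$V(Z(t))=\frac{e(t)b(t)^T-w(t)e(t)^T}{2\eta\|e(t)\|^2}+O(t^j)=\frac{Z'(t)}{2\eta^2\|e(t)\|^2}+O(t^j),$$

$$h(Z(t))=\frac{2t^j}{\eta}+O(t^{j+1}).$$

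With the parameter $\sigma=2\eta^2\int_0^t\|e(\tau)\|^2d\tau$, the curve therefore satisfies (5) for some $\kappa>0$. Lemma 2.4 with $l=2$ gives a sequence (13) with $q_k^2\sim c^2k^{-1-1/j}$, as required.

**Half-spaces.** Let $C=\{x:\langle\nu,x\rangle\le0\}$ and $L=\nu^\perp$. The model orbits of cases (i) and (ii) satisfy $\langle\nu,\bar g_k\rangle=\bar q_k>0$ for all large $k$. The run in Proposition 4.2 has $c_0>0$ and $\|g_k-\bar g_k\|\le\bar q_k/2$. Hence $c_k>0$ and $\langle\nu,y_k\rangle>0$ for every $k$. Thus $P_C(y_k)=Py_k$, and the same sequence is a run for the half-space. $\square$

**Corollary 5.2.** *Assume (A), and let $C$ be affine of dimension $m$ with $1\le m<n$.*

*(a) If $m\ge2j+1\ge3$, then TRIAL has runs starting arbitrarily close to $(x_*,J)$ for which*

$$\log\|x_k-x_*\|=-\Big(\frac12+\frac1{2j}\Big)k\log k+O(k),\qquad\sum_kr_k^{2j/(j+1)}=\infty.$$

*Thus neither the exponent $1/2$ in (8) nor the summability exponent $2$ can be improved uniformly in the dimension, even for affine $f$ and a hyperplane $C$.*

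*(b) If $f$ is affine, then TRIAL fails to terminate for almost every pair $(x_0,B_0)$ with $x_0\in C$ and $\|J^{-1}B_0-I\|\le1/8$.*

*Proof.* Part (a) follows from Theorem 5.1(iii). For (b), each $x_k-x_*$ is obtained from $(x_0,B_0)$ by composing rational maps. At the data of Theorem 5.1(i), no denominator vanishes and $x_k\ne x_*$. So, for each $k$, the data with $x_k=x_*$ lie in a proper algebraic subset. The union of these subsets has measure zero. $\square$

**Remark 5.3.** *For $f(x)=x$ on $\mathbb R^3$ and $C=\{x:x_3=0\}$, case (ii) gives*

$$B_k\to I+\eta\begin{pmatrix}0&1&0\\0&0&-1\\0&1&0\end{pmatrix},\qquad r_k\sim\frac{2\eta^2}{k^2}.$$

*For small $\eta$ and the same initial data, Broyden's method without the projection finds the solution in at most six steps. PROJ finds it in at most four.*

**Remark 5.4.** *These runs are consistent with the superlinear convergence studied in [1], since $r_k\to0$. The slowdown comes neither from the multifunction, nor from inexact projections, nor from poor conditioning. It occurs with $F\equiv\{0\}$, exact projections and $J=I$.*

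## 6 Conclusions

Under linear equality constraints, the choice of secant step decides whether Gay's theorem survives projection. The projected step preserves finite termination and multistep quadratic convergence, and it needs one evaluation of $f$ per iteration, always at a feasible point. The trial step needs a second evaluation whenever the trial point is infeasible. On every regular problem with a proper affine constraint of positive dimension, it also has runs of R-order one. As that dimension grows, the exponent of these runs approaches the one in the classical bound (8).

Two questions remain open. The first is the exact worst-case exponent in a fixed dimension. For $m=2$ our results place it between $1/2$ and $2$. The second is the typical rate. The polynomial rates above come from specially chosen data, and for almost all data we have proved only the failure of termination on linear systems.
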